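\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mi}{\mu_{\mathrm{in}}}
\newcommand{\mo}{\mu_{\mathrm{out}}}

\begin{document}
\title{\textbf{Bayesian Geometric Inversion for the Wave Equation: Noise-Uniform Well-Posedness at Regular Inclusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The level-set posterior of two-dimensional full-waveform inversion is known to be locally Lipschitz in the data in the Hellinger metric, with a constant that depends on the noise level. We prove stability estimates that hold at all noise levels at once, in the Wasserstein distance between the laws of the inclusion. The data are assumed to lie within distance $r$ of the exact data of a $C^2$ inclusion in a known background. Smooth sources and receivers sample two arbitrarily small patches, and the recording time exceeds a threshold independent of the inclusion. If the true level-set function belongs to the support of the prior, the distance between the posteriors tends to zero with $r$ and the sampling step. For priors with analytic sample paths and almost every regular truth, it is $O(r^\theta)$ for some $\theta>0$, up to a superalgebraically small sampling error. If the paths are entire, the sensors surround the unknown region, and the recording time is long enough for the given truth and exponent, every $\theta<1/2$ is attained. For priors whose support contains all regular inclusions, no $\theta>1/2$ is possible, and no noise-uniform estimate holds in the Hellinger metric. No convexity, connectedness, or nontrapping condition is imposed on the inclusion.
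\end{abstract}

\section{Introduction}

Geometric full-waveform inversion (FWI) seeks the shape of a buried body from recorded waves. In the level-set approach, the body is written as
\[
D_\phi=\{x:\phi(x)\ge0\},
\]
so that its topology need not be known beforehand. A prior on $\phi$ and a noise model then produce a posterior measure $\pi^d$ for each data vector $d$ \cite{ILS,Stuart}.

Yan, Pei, Zheng and Wei \cite[Theorem 3]{YPZW} recently proved that this posterior is well posed for the damped wave equation. For a Gaussian prior and a fixed Gaussian noise law, $\pi^d$ exists and is locally Lipschitz in $d$ in the Hellinger metric. At a fixed noise level, the abstract theory now covers general priors, other metrics, and global or two-sided bounds \cite{CL,DM,Latz,Sprungk}. However, the constants deteriorate as the posterior concentrates \cite{Sprungk}. \emph{Such estimates therefore leave open whether the inferred geometry is stable when the data are accurate or numerous, which is the usual situation in FWI.}

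To remove the dependence on the noise, one needs stability of the inverse problem itself. This is also the basis of posterior consistency theory \cite{MNP}. Afkham, Knudsen, Rasmussen and Tarvainen \cite{AKRT} developed that theory for inclusions, using a smoothed level-set map, a prior rescaled with the noise, and a conditional stability estimate. Here the prior is fixed and the noise level may tend to zero while the data error does not. The likelihood can then force the posterior onto very irregular sets. We must therefore compare the true inclusion with \emph{every measurable} competitor.

The results for wave equations that we know do not supply such an estimate. Piecewise smooth speeds can be reconstructed \cite{CHKU}, but stability estimates without geometric assumptions are of iterated logarithmic type and concern regular coefficients \cite{BKL}. Liu and Oksanen \cite{LO} obtain Lipschitz stability for low frequencies of the speed under an observability assumption. Lipschitz or H\"older estimates are known in finite-dimensional families \cite{BHFV,Carstea}, and for low Fourier modes of potentials at a fixed frequency \cite{LST}.

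In this work, we prove the required estimate and deduce noise-uniform well-posedness. Our contributions are the following.
\begin{itemize}
\item We prove that the posterior is continuous at the exact data of any regular ($C^2$) level-set function in the support of the prior, uniformly over all noise levels, as the sampling is refined. The sensor patches may be small and disjoint, and one finite recording time serves all inclusions.
\item For priors with analytic paths, we obtain a H\"older modulus at almost every regular truth. For entire paths, surrounding sensors and a sufficiently long record, the exponent can be any number below $1/2$.
\item For priors that can represent all regular inclusions, we show that exponents above $1/2$ are impossible and that the Hellinger metric admits no noise-uniform modulus.
\item The underlying deterministic result bounds the $L^1$ distance from an analytic inclusion to any measurable medium with values between the two phases by a power of the finite-time data discrepancy.
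\end{itemize}
These results require more of the experiment than \cite{YPZW} does; see Assumption~\ref{as:acq}. For an arbitrary experiment, we record an elementary global Hellinger bound that contains the theorem of \cite{YPZW}.

Several ingredients come from earlier work. Testing a medium against products of harmonic functions goes back to Calder\'on, and was combined with Belishev's boundary control method in \cite{PBK,LO}. The energy comparison is a quantitative relative of the time continuation of Kurylev and Lassas \cite{KL}. The Gaussian transform in time and the duality with the cost of control follow Robbiano \cite{Robbiano}, and the iteration of low-frequency estimates follows Laurent and L\'eautaud \cite{LL}. We cross the interface with an inequality of C\^arstea and Wang \cite{CW}. Using the defining function of a set as a test function is classical in the $L$-problem of moments, where Putinar \cite{Putinar} derived H\"older stability for polynomial sublevel sets.

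Section~\ref{sec:forward} collects the forward estimates, and Section~\ref{sec:bayes} sets up the Bayesian problem. Section~\ref{sec:stab} proves the deterministic stability estimate. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, and examples. Section~\ref{sec:concl} concludes. Three auxiliary estimates are given in the appendix.

\section{Regularity and energy estimates for the wave equation}\label{sec:forward}

Let $\Omega=(0,L_x)\times(0,L_y)$, $\Gamma_N=(0,L_x)\times\{0\}$ and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. We consider
\begin{equation}\label{eq:wave}
\mu u_{tt}+\sigma u_t-\Delta u=S,\qquad u|_{\Gamma_D}=0,\qquad \partial_nu|_{\Gamma_N}=0,\qquad u(0)=u_t(0)=0.
\end{equation}

\begin{assumption}\label{as:medium}
The damping $\sigma\in L^\infty(\Omega)$ is known and nonnegative. The constants $\mi,\mo$ are positive and distinct. The coefficient $\mu$ belongs to the set $\mathcal M$ of measurable functions with values in the closed interval between them.
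\end{assumption}

We write $E_\mu S$ for the finite-energy solution, extended by zero to $t<0$. The brackets $\langle\cdot,\cdot\rangle$ denote the $L^2(\Omega)$ pairing, $*$ denotes convolution in time, and $(g\otimes w)(x,t)=g(x)w(t)$. The first part of the next lemma is essentially \cite[Theorems 1 and 2]{YPZW}.

\begin{lemma}\label{lem:forward}
Let $\mu,\mu'\in\mathcal M$ and $u=E_\mu S$. With $C$ independent of $\mu$ and $t$,
\begin{align}
\|u(t)\|_{H^1}+\|u_t(t)\|_{L^2}&\le C\|S\|_{L^1(0,t;L^2)},\label{eq:en1}\\
\|u(t)\|_{H^2}+\|u_t(t)\|_{H^1}&\le C\bigl(\|S(0)\|_{L^2}+\|S\|_{W^{1,1}(0,t;L^2)}\bigr).\label{eq:en2}
\end{align}
For $S,S'\in L^1(0,t;L^2)$,
\begin{equation}\label{eq:recip}
\int_0^t\langle S'(t-s),E_\mu S(s)\rangle\,ds=\int_0^t\langle E_\mu S'(t-s),S(s)\rangle\,ds,
\end{equation}
and likewise $\langle g',E_\mu(g\otimes w)(t)\rangle=\langle g,E_\mu(g'\otimes w)(t)\rangle$. Finally, for $S$ in a bounded subset of $W^{1,1}(0,T;L^2)$,
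\begin{equation}\label{eq:fwdholder}
\|E_\mu S-E_{\mu'}S\|_{C(\overline\Omega\times[0,T])}\le C\|\mu-\mu'\|_{L^1}^{1/8}.
\end{equation}
\end{lemma}

\begin{proof}
The energy identity and the Poincar\'e inequality give \eqref{eq:en1}. The same argument applies to $u_t$, whose initial data are $(0,S(0)/\mu)$. It bounds $u_t$ in $H^1$ and $u_{tt}$ in $L^2$, hence $\Delta u$ in $L^2$. Even reflection in $\Gamma_N$ gives a Dirichlet problem on a rectangle, so that $\|u\|_{H^2}\le C\|\Delta u\|_{L^2}$. This proves \eqref{eq:en2}. The reciprocity identities follow by Laplace transformation from the symmetry of $s^2\mu+s\sigma-\Delta$.

Let $u'=E_{\mu'}S$. The time primitive of $u-u'$ equals $E_\mu((\mu'-\mu)u'_t)$. Since $H^1\subset L^4$, we obtain
\[
\|u(t)-u'(t)\|_{L^2}\le C\|\mu-\mu'\|_{L^4}\le C\|\mu-\mu'\|_{L^1}^{1/4}.
\]
Agmon's inequality $\|v\|_\infty^2\le C\|v\|_{L^2}\|v\|_{H^2}$ now gives \eqref{eq:fwdholder}.
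\end{proof}

\section{Bayesian level-set formulation}\label{sec:bayes}

\subsection{The posterior at a fixed noise level}

Let $\Omega_0\subset\Omega$ be an open rectangle, the region of interest, and let $U=C(\overline\Omega_0)$. For $\phi\in U$, set
\[
D_\phi=\{x\in\Omega_0:\phi(x)\ge0\},\qquad \mu_\phi=\mo+(\mi-\mo)\mathbf 1_{D_\phi}.
\]
Let $G(\phi)\in\R^M$ consist of $M$ values $E_{\mu_\phi}S_i(b_i,t_i)$, where $S_i\in W^{1,1}(0,T;L^2)$ and $(b_i,t_i)\in\overline\Omega\times[0,T]$. Given a Borel probability measure $\pi_0$ on $U$ and additive noise $\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite, the posterior is
\begin{equation}\label{eq:post}
\frac{d\pi^d}{d\pi_0}=\frac{e^{-\Phi(\phi;d)}}{Z(d)},\qquad \Phi(\phi;d)=\tfrac12|d-G(\phi)|_\Gamma^2,\qquad |z|_\Gamma^2=z^\top\Gamma^{-1}z.
\end{equation}
We write $\E^d$ for expectation under $\pi^d$. For densities $p,p'$ with respect to $\pi_0$, the Hellinger distance is $2^{-1/2}\|\sqrt p-\sqrt{p'}\|_{L^2(\pi_0)}$.

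With $\Omega_0=\Omega$, the following statement contains the existence and stability assertions of \cite[Theorem 3]{YPZW}. Its proof is a standard computation for exponential families; compare \cite{DM,Sprungk}.

\begin{proposition}\label{prop:hell}
For every prior $\pi_0$, the posterior exists for all $d$, and
\[
d_{\mathrm{Hell}}(\pi^d,\pi^{d'})\le\frac{\operatorname{diam}_\Gamma G(U)}{4\sqrt2}\,|d-d'|_\Gamma,\qquad d,d'\in\R^M.
\]
\end{proposition}

\begin{proof}
The map $\phi\mapsto\mathbf 1_{D_\phi}\in L^1$ is the pointwise limit of the continuous maps $\phi\mapsto\min\{1,(1+n\phi)_+\}$. By Lemma~\ref{lem:forward}, $G$ is Borel and bounded, so $0<Z(d)\le1$. The densities $p_t$ associated with $d_t=d+t(d'-d)$ satisfy
\begin{equation}\label{eq:score}
\partial_tp_t=p_t\,(d'-d)^\top\Gamma^{-1}(G-\E^{d_t}G).
\end{equation}
Thus $4\|\partial_t\sqrt{p_t}\|_{L^2(\pi_0)}^2$ is the variance of $(d'-d)^\top\Gamma^{-1}G$ under $\pi^{d_t}$. This is at most $\frac14|d-d'|_\Gamma^2(\operatorname{diam}_\Gamma G(U))^2$. Integration over $t\in[0,1]$ completes the proof.
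\end{proof}

\subsection{Observation model and regular inclusions}

From now on, the medium is known around the region of interest, and the damping is confined to an outer layer.

\begin{assumption}\label{as:acq}
There are open rectangles $\Omega_0\Subset\Omega_1\Subset\Omega_2\Subset Q\subset\Omega$ with $\sigma=0$ in $Q$. Set
\[
O=Q\setminus\overline\Omega_0,\qquad A=\Omega_2\setminus\overline\Omega_1.
\]
The source at $a$ is $\rho_a\otimes w$, where $\rho_a=\rho(\cdot-a)$, the profile $\rho\in C_c^\infty(\R^2)$ is radial with integral one, and $0\ne w\in C_c^\infty(0,\infty)$. Let $\rho$ be supported in $\overline B(0,r_\rho)$. The source and receiver patches $\omega_S,\omega_R\subset O$ are nonempty finite unions of closed axis-parallel squares, and $\overline B(a,r_\rho)\subset O$ for all $a\in\omega_S$.
\end{assumption}

We call the acquisition \emph{surrounding} if $A\subset\omega_S\cap\omega_R$. The complete record of a medium is
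\[
R_\mu(a,b,t)=E_\mu(\rho_a\otimes w)(b,t),\qquad (a,b,t)\in X:=\omega_S\times\omega_R\times[0,T].
\]
We take $G(\phi)$ to be the restriction of $R_{\mu_\phi}$ to the grid $X\cap N^{-1}\mathbb Z^5$. The integer $N$ is always large enough for the grid to be nonempty. We let $\Gamma=\delta^2I_M$ and measure data in the root-mean-square norm $|z|_N=M^{-1/2}|z|$.

Let $\mathcal M_0=\{\mu\in\mathcal M:\mu=\mo\text{ outside }\Omega_0\}$. Derivatives of $R_\mu$ in $a$ and $t$ fall on the source. Derivatives in $b$ are controlled by interior elliptic regularity in $O$, where the coefficients are constant. Hence
\begin{equation}\label{eq:smooth}
\sup_{\mu\in\mathcal M_0}\|R_\mu\|_{C^k(X)}<\infty\qquad\text{for every }k.
\end{equation}

We call $\phi^\dagger$ \emph{regular} if it is $C^2$ near $\overline\Omega_0$, is negative on $\partial\Omega_0$, and has nonzero gradient at each of its zeros in $\Omega_0$. The set $D^\dagger=D_{\phi^\dagger}$ is then a \emph{regular inclusion}. It may have any finite number of components and holes. We abbreviate $\mu^\dagger=\mu_{\phi^\dagger}$, $E_\dagger=E_{\mu^\dagger}$ and $R_\dagger=R_{\mu^\dagger}$. Regularity implies
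\begin{equation}\label{eq:margin}
|\{x\in\Omega_0:|\phi^\dagger(x)|\le s\}|\le Cs,\qquad s>0.
\end{equation}
A function is \emph{analytic} if it is real analytic near $\overline\Omega_0$, and \emph{entire} if it extends holomorphically to $\mathbb C^2$. Let $e_n(\phi)$ be the distance in $U$ from $\phi$ to the polynomials of degree at most $n$. Then $e_n(\phi)\to0$. For analytic $\phi$, the Chebyshev expansion gives $e_n(\phi)\le Ce^{-cn}$.

\section{Stability of a regular inclusion among measurable media}\label{sec:stab}

Assumptions~\ref{as:medium} and~\ref{as:acq} hold in the rest of the paper. In this section, $\phi^\dagger$ is regular, $\mu\in\mathcal M_0$, and
\[
f=\mu-\mu^\dagger,\qquad \|R_\mu-R_\dagger\|_{C(X)}\le\eta.
\]
Constants may depend on $\phi^\dagger$ and $T$, but never on $\mu$ or $\eta$. We take $\eta>0$ small. The final estimates are trivial for larger $\eta$ and extend to $\eta=0$ by a limit.

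Fix $\chi\in C_c^\infty(\Omega_2)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline\Omega_1$. Let $\mathcal H$ be the set of real harmonic functions $h$ on $Q$ with $\|h\|_{C^1(\overline\Omega_2)}\le1$. For $h\in\mathcal H$, the function $\Delta(\chi h)$ is uniformly bounded and supported in $A$.

For a bounded function $z$ of $t\in\R$ and $\lambda\ge1$, define the entire function
\[
z^\lambda(\zeta)=\int_\R\Psi_\lambda(\zeta-s)z(s)\,ds,\qquad \Psi_\lambda(\zeta)=\sqrt{\lambda/2\pi}\;e^{-\lambda\zeta^2/2}.
\]
We shall repeatedly use
\begin{equation}\label{eq:gauss}
|\Psi_\lambda(t+iy)|=e^{\lambda y^2/2}\Psi_\lambda(t),\qquad \int_{|t|>s}\Psi_\lambda(t)\,dt\le e^{-\lambda s^2/2}.
\end{equation}
If $\mu^\dagger z_{tt}=\Delta z$ on a spatial domain for all times, then for each real $t$ the function $V(x,y)=z^\lambda(x,t+iy)$ solves there the elliptic equation
\begin{equation}\label{eq:elliptic}
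\Delta_xV+\mu^\dagger(x)V_{yy}=0.
\end{equation}

\subsection{Transfer of the data to a collar}

\begin{lemma}\label{lem:transfer}
There are $T',t_K>0$ and $\vartheta\in(0,1]$, independent of $\phi^\dagger,\mu,\eta,T$, with the following property. There is a wavelet $K\in C_c^\infty(0,t_K)$, possibly depending on $\eta$, with $\int K=1$ and $\|K\|_{C^2}\le C$, such that
\[
\|(E_\mu-E_\dagger)(g\otimes K)(t)\|_{L^2(A)}\le C\eta^\vartheta\|g\|_{L^2},\qquad g\in L^2(A),\quad t\le T-T'.
\]
For a surrounding acquisition, one can take $\vartheta=1$.
\end{lemma}

\begin{proof}
Let $j$ be the order of the first nonzero moment of $w$. A multiple $\widetilde w$ of the $j$-th primitive of $w$ belongs to $C_c^\infty(0,\infty)$ and has integral one. Set $Z_g=(E_\mu-E_\dagger)(g\otimes\widetilde w)$. By \eqref{eq:en2}, $|Z_g|\le C\|g\|_{L^2}$ on $\Omega\times\R$. In $O\times\R$ we have $\mo\partial_t^2Z_g=\Delta Z_g$. Integrating the record $j$ times gives
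\begin{equation}\label{eq:Zdata}
|Z_{\rho_a}(b,t)|\le C\eta,\qquad a\in\omega_S,\quad b\in\omega_R,\quad t\le T.
\end{equation}

Let $m\in C_c^\infty(\R)$ be the density of the image of $\rho\,dx$ under $x\mapsto\sqrt{\mo}\,x_1$; then $\int m=1$. For $s>0$, the Laplace transform $\widehat Z_g(\cdot,s)$ solves $(\Delta-\mo s^2)\widehat Z_g=0$ in $O$. The circular means of a solution of this equation are determined by its value at the centre. Comparing with the solution $e^{-s\sqrt{\mo}(x_1-a_1)}$, we get $\langle\rho_a,\widehat Z_g\rangle=\widehat m(s)\widehat Z_g(a,s)$. By reciprocity,
\begin{equation}\label{eq:mean}
(m*Z_g)(a,t)=\langle\rho_a,Z_g(t)\rangle=\langle g,Z_{\rho_a}(t)\rangle,\qquad a\in\omega_S.
\end{equation}
In the surrounding case, \eqref{eq:Zdata} and \eqref{eq:mean} prove the lemma, with $K$ a translate of $m*\widetilde w$ to the right.

In general, we use propagation of smallness for harmonic functions \cite{ARRV}. If such a function is bounded by $B$ on a connected open set, and by $\epsilon B$ on a fixed ball in that set, then it is bounded by $C\epsilon^\beta B$ on any fixed compact subset. Here $C$ and $\beta\in(0,1)$ depend only on the sets.

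Let $t\le T-T'$ and $a\in\omega_S$. After rescaling $y$, the function $Z_{\rho_a}^\lambda(x,t+iy)$ is harmonic in $O\times(-2,2)$. It is bounded there by $Ce^{2\lambda}$. By \eqref{eq:gauss} and \eqref{eq:Zdata}, it is bounded on $\omega_R\times(-1,1)$ by $Ce^{2\lambda}\epsilon$, where $\epsilon=\eta+e^{-\lambda T'^2/2}$. Hence it is at most $Ce^{2\lambda}\epsilon^\beta$ on $\overline A\times[-1,1]$.

Let $\|g\|_{L^2(A)}=1$. By \eqref{eq:mean}, the same bound holds for $(m*Z_g)^\lambda(x,t+iy)$ on $\omega_S\times(-1,1)$. A second propagation gives
\[
\sup_{x\in A}|(m*Z_g)^\lambda(x,t)|\le Ce^{2\lambda}\bigl(\eta+e^{-\lambda T'^2/2}\bigr)^{\beta'},
\]
where $\beta'\in(0,1)$ depends only on the sets and on $\mo$. Choose $T'$ and $\lambda$ so that $\beta'T'^2=6$ and $e^{-3\lambda}=\eta^{\beta'}$. The right-hand side is then at most $Ce^{-\lambda}$. Replacing $\Psi_\lambda$ by $\Psi_\lambda\mathbf 1_{[-1,1]}$ adds an error of at most $Ce^{-\lambda/2}$. Thus a normalized right translate of $(\Psi_\lambda\mathbf 1_{[-1,1]})*m*\widetilde w$ serves as $K$, with $\vartheta=\beta'/6$.
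\end{proof}

\subsection{Pulses with a prescribed harmonic time integral}

We next construct waves in the true medium that almost vanish after a fixed time and whose time integral is close to $\chi h$. We begin with the dual estimate.

\begin{lemma}\label{lem:obs}
There is $\tau_0>2$, independent of $\phi^\dagger$, such that the following holds for each $\tau\ge\tau_0$, with some $C>0$ and $\beta=\beta(\tau,\phi^\dagger)\in(0,1)$. Let $\mu^\dagger z_{tt}=\Delta z$ in $Q\times\R$ in the sense of distributions, with $\|z\|_{L^\infty(\R;L^2(Q))}\le1$. For $h\in\mathcal H$, set $J(t)=\langle\mu^\dagger\chi h,z(t)\rangle$. Then
\[
\sup_{|t|\le\tau}|J'(t)|\le C\|z\|_{L^2(A\times(-\tau,\tau))}^\beta.
\]
Moreover, the exponents can be chosen so that $\beta\to1$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
Both $J$ and $J''=\langle\Delta(\chi h),z\rangle$ are bounded, hence so is $J'$. We may therefore assume that $\|z\|_{L^2(A\times(-\tau,\tau))}\le\nu$ with $\nu>0$ small. Then $\|J''\|_{L^2(-\tau,\tau)}\le C\nu$, so $J$ differs from an affine function by $O(\nu)$ in $C^1[-\tau,\tau]$. Convolution with $\Psi_\lambda$ preserves affine functions. Comparing $J^\lambda(1)$ with $J^\lambda(0)$ gives
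\begin{equation}\label{eq:Jprime}
\sup_{|t|\le\tau}|J'(t)|\le C\Bigl(\sup_{|t|\le1}\|z^\lambda(t)\|_{L^2(\Omega_2)}+\nu+e^{-\lambda(\tau-1)^2/2}\Bigr).
\end{equation}
The functions $V(x,y)=z^\lambda(x,t+iy)$ solve \eqref{eq:elliptic} and lie in $H^2_{\mathrm{loc}}(Q\times\R)$, by elliptic regularity in $x$. The three-ball inequality of Lemma~\ref{lem:three} applies to them. Its exponent $\beta_0$ does not depend on $\phi^\dagger$.

\medskip\noindent\textbf{(i) A time independent of the inclusion.}
Fix $r\le1$ so small that Lemma~\ref{lem:three} applies at all centres in $\overline\Omega_2\times\R$ and $A$ contains a disc of radius $r$. Call $(x_0,s)\in\overline\Omega_2\times(0,\infty)$ \emph{good} if there are $C,c>0$, independent of $z$ and $\nu$, such that
\[
\|z^\lambda(t)\|_{L^2(B(x_0,r))}\le C(e^{C\lambda}\nu+e^{-c\lambda}),\qquad -s\le t\le s,\quad\lambda\ge1.
\]
If $B(x_0,r)\subset A$, then $(x_0,\tau-1)$ is good by \eqref{eq:gauss}.

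Let $(x_0,s)$ be good, and define $\alpha>0$ by $\beta_0\alpha^2=18$. Choose $p\ge2$ with $cp\ge\alpha^2r^2/2$. We have $z^\lambda=(z^{p\lambda})^{\lambda'}$, where $\lambda'=p\lambda/(p-1)\in[\lambda,2\lambda]$. Hence, for $|t|\le s-\alpha r$ and $|y|\le r$,
\[
\|z^\lambda(t+iy)\|_{L^2(B(x_0,r))}\le Ce^{\lambda r^2}\bigl(e^{Cp\lambda}\nu+e^{-\lambda\alpha^2r^2/2}\bigr).
\]
On the ball of radius $4r$ about $(x_0,0)$, the $L^2$ norm of $V$ is at most $Ce^{8\lambda r^2}$. Lemma~\ref{lem:three} and Young's inequality give
\[
\|V\|_{L^2(B_{3r})}\le Ce^{8\lambda r^2}\bigl(e^{Cp\lambda}\nu+e^{-\lambda\alpha^2r^2/2}\bigr)^{\beta_0}\le C'\bigl(e^{C'\lambda}\nu+e^{-\lambda r^2}\bigr).
\]
The ball $B_{3r}$ contains $B(x_0,2r)\times(-r,r)$. We apply the mean value property of $\zeta\mapsto z^\lambda(\zeta)$ on discs of radius $r$. It shows that $(x_1,s-(\alpha+1)r)$ is good whenever $x_1\in\overline\Omega_2$ and $|x_1-x_0|\le r$.

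Iterating along segments, we find that $(x,1)$ is good for all $x\in\overline\Omega_2$, provided that
\[
\tau\ge\tau_0:=2+(\alpha+1)(1+\operatorname{diam}\Omega_2).
\]
By a finite covering, the right-hand side of \eqref{eq:Jprime} is at most $C(e^{C\lambda}\nu+e^{-c\lambda})$. The choice $e^{-(C+c)\lambda}=\nu$ proves the first assertion.

\medskip\noindent\textbf{(ii) Exponents close to one.}
Fix an integer $L\ge2$ and $|t|\le2$. Set
\[
n_j=\|V\|_{L^2(\Omega_2\times(-j,j))},\qquad n_A=\|V\|_{L^2(A\times(-L,L))}.
\]
For an integer $i$, finite chains of three-ball inequalities inside $\Omega_2\times(i-1,i+2)$ propagate smallness from $A\times(i,i+1)$ to $\overline\Omega_1\times[i,i+1]$. By translation invariance, the resulting exponent $\beta_1\in(0,1)$ does not depend on $i$ or $L$. Since $\Omega_2=\overline\Omega_1\cup A$, we obtain
\[
n_j\le C_L\,n_A^{\beta_1}n_{j+1}^{1-\beta_1},\qquad 1\le j<L.
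\]
Consequently, $n_1\le C_Ln_A^{b_L}n_L^{1-b_L}$ with $b_L=1-(1-\beta_1)^{L-1}$. By \eqref{eq:gauss},
\[
n_L\le Ce^{\lambda L^2},\qquad n_A\le Ce^{\lambda L^2}\bigl(\nu+e^{-\lambda(\tau-2)^2/2}\bigr).
\]
Choose $\lambda$ so that $e^{-\lambda(\tau-2)^2/2}=\nu$. The mean value property on unit discs and \eqref{eq:Jprime} give the exponent $b_L-2L^2/(\tau-2)^2$. This is arbitrarily close to one if first $L$ and then $\tau$ is large.
\end{proof}

\begin{lemma}\label{lem:pulse}
Let $\tau\ge\tau_0$, $t_1=2\tau+1$ and $\kappa=(1-\beta)/\beta$, with $\beta$ from Lemma~\ref{lem:obs}. For $h\in\mathcal H$ and $0<\varepsilon\le1$, there is $g\in L^2(A\times(0,t_1))$ with $\|g\|_{L^2}\le C\varepsilon^{-\kappa}$ such that $u=E_\dagger g$ satisfies
\begin{equation}\label{eq:pulse}
\Bigl\|\int_0^tu(s)\,ds-\chi h\Bigr\|_{H^1}+\|u(t)\|_{H^1}+\|u_t(t)\|_{L^2}\le C\varepsilon,\qquad t\ge t_1.
\end{equation}
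\end{lemma}

\begin{proof}
Equip $H^1_{\Gamma_D}\times L^2$ with the energy inner product of the true medium. For $F\in L^2(A\times(-\tau,\tau))$, let $\mathcal CF$ be the state reached at time $\tau$, starting from rest at time $-\tau$. Given a state $\mathbf z$, let $z$ solve the homogeneous problem with data $\mathbf z$ at time $\tau$, with damping $-\sigma$ for $t<\tau$ and $+\sigma$ for $t>\tau$. Its energy is largest at $t=\tau$, and $\mu^\dagger z_{tt}=\Delta z$ in $Q\times\R$. Differentiating the energy pairing shows that $\mathcal C^*\mathbf z=z_t|_{A\times(-\tau,\tau)}$.

For $\mathbf x=(\chi h,0)$, we have
\[
(\mathbf x,\mathbf z)=-\langle\Delta(\chi h),z(\tau)\rangle=-\frac d{dt}\langle\mu^\dagger\chi h,z_t\rangle\Big|_{t=\tau}.
\]
Lemma~\ref{lem:obs}, applied to a multiple of $z_t$, and Young's inequality yield
\[
|(\mathbf x,\mathbf z)|\le C\|\mathcal C^*\mathbf z\|^\beta\|\mathbf z\|^{1-\beta}\le C'\varepsilon^{-\kappa}\|\mathcal C^*\mathbf z\|+\varepsilon\|\mathbf z\|.
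\]
The right-hand side is the support function of the weakly compact convex set
\[
\{\mathcal CF+\mathbf y:\|F\|\le C'\varepsilon^{-\kappa},\ \|\mathbf y\|\le\varepsilon\}.
\]
By the Hahn--Banach theorem, $\mathbf x$ belongs to this set.

Shift the corresponding $F$ to the interval $(0,2\tau)$, and let $P=E_\dagger(F-\mathbf 1_{t>2\tau}\Delta(\chi h))$. For $t\ge2\tau$, the difference $P-\chi h$ is a free wave with energy norm at most $\varepsilon$. Fix $\psi\in C_c^\infty(0,1)$ with integral one, and set
\[
g=\psi'*F-\psi(t-2\tau)\Delta(\chi h).
\]
Then $u=\psi'*P$, its primitive is $\psi*P$, and $u_t=\psi''*P$. This proves \eqref{eq:pulse}.
\end{proof}

\subsection{Harmonic moments of the contrast}

No unique continuation property is used for the rough medium $\mu$. Instead, an energy comparison shows that a pulse designed for $\mu^\dagger$ also leaves the region of interest in the medium $\mu$. Put
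\begin{equation}\label{eq:T0}
T_0=T'+t_K+2(2\tau_0+1).
\end{equation}
This number does not depend on $\phi^\dagger$.

\begin{proposition}\label{prop:moments}
If $T\ge T_0$, there is $\vartheta_1>0$ such that
\begin{equation}\label{eq:mom1}
\Bigl|\int fhh'\,dx\Bigr|\le C\eta^{\vartheta_1},\qquad h,h'\in\mathcal H.
\end{equation}
If the acquisition is surrounding, $b\in(0,1/2)$, and $T$ is large enough in terms of $b$ and $\phi^\dagger$, then
\begin{equation}\label{eq:mom2}
\Bigl|\int fhh'\,dx\Bigr|\le C\bigl(\eta^{1-b}+\eta^{1/2-b}\|f\|_{L^1}^{1-b}\bigr),\qquad h,h'\in\mathcal H.
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau\ge\tau_0$, $t_2=t_1+t_K$ and $t_*=t_1+t_2$, and assume that $t_*\le T-T'$. Let $g$ be the source of Lemma~\ref{lem:pulse} for $h$, and write $\Lambda=\varepsilon^{-\kappa}$. Set
\[
S=K*g,\qquad u=E_\mu S,\qquad u^\dagger=E_\dagger S,\qquad v=u-u^\dagger.
\]
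Let $I$, $I^\dagger$ and $Y=I-I^\dagger$ be the time primitives of $u$, $u^\dagger$ and $v$ that vanish at zero. Since $u^\dagger=K*E_\dagger g$ and $\int K=1$, the wave $u^\dagger$ satisfies \eqref{eq:pulse} for $t\ge t_2$. The functions $S,S_t$ are $O(\Lambda)$ in $L^2$. By \eqref{eq:en2}, the functions $u,u_t,u^\dagger,u^\dagger_t$ are $O(\Lambda)$ in $H^1$. Lemma~\ref{lem:transfer} and superposition in time give
\begin{equation}\label{eq:collar}
\|v(t)\|_{L^2(A)}+\|Y(t)\|_{L^2(A)}\le C\Lambda\eta^\vartheta,\qquad t\le t_*.
\end{equation}

\medskip\noindent\textbf{(i) Comparison of local energies.}
Let $\mathcal E=\frac12\int\chi(\mu u_t^2+|\nabla u|^2)\,dx$, and define $\mathcal E^\dagger$ likewise. Since $\sigma\chi=0$, we have $\mathcal E'=\langle u_t,\chi S-\nabla\chi\cdot\nabla u\rangle$. Subtracting the same identity for $u^\dagger$ gives
\[
(\mathcal E-\mathcal E^\dagger)'=\langle v_t,\chi S-\nabla\chi\cdot\nabla u\rangle+\langle v,\operatorname{div}(u_t^\dagger\nabla\chi)\rangle.
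\]
The second entries of both pairings are supported in $A$. We integrate in time, move the time derivative off $v$ in the first term, and use \eqref{eq:collar}. This yields $|\mathcal E-\mathcal E^\dagger|\le C\Lambda^2\eta^\vartheta$ on $[0,t_*]$. As $\mathcal E^\dagger\le C\varepsilon^2$ for $t\ge t_2$,
\[
\|\chi u_t(t)\|_{L^2}\le C\varepsilon_1,\qquad t_2\le t\le t_*,\qquad\text{where }\varepsilon_1:=\varepsilon+\Lambda\eta^{\vartheta/2}.
\]
Integrating the two wave equations in time gives $\Delta Y=\mu u_t-\mu^\dagger u_t^\dagger$ in $Q$. We also have
\[
\|\nabla(\chi Y)\|_{L^2}^2=-\langle\chi Y,\chi\Delta Y\rangle+\|Y\nabla\chi\|_{L^2}^2.
\]
Together with the Poincar\'e inequality and \eqref{eq:collar}, this gives
\begin{equation}\label{eq:Y}
\|\chi Y(t)\|_{H^1}+\|I(t)-h\|_{H^1(\Omega_0)}\le C\varepsilon_1,\qquad t_2\le t\le t_*.
\end{equation}

\medskip\noindent\textbf{(ii) Proof of \eqref{eq:mom1}.}
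Take $\tau=\tau_0$ and consider
\[
H(t)=\langle\chi h',\mu I-\mu^\dagger I^\dagger\rangle=\langle\chi h',\mu Y\rangle+\langle fh',I^\dagger\rangle.
\]
Then $H(0)=H'(0)=0$ and $H''=\langle\Delta(\chi h'),Y\rangle$. Thus $|H(t_2)|\le C\Lambda\eta^\vartheta$ by \eqref{eq:collar}. Using \eqref{eq:Y} and $I^\dagger(t_2)=\chi h+O(\varepsilon)$, we obtain $|\int fhh'|\le C\varepsilon_1$. The choice $\varepsilon=\eta^{\vartheta/(2+2\kappa)}$ proves \eqref{eq:mom1}.

\medskip\noindent\textbf{(iii) Proof of \eqref{eq:mom2}.}
Now $\vartheta=1$. Choose $\tau$ so large that $2\kappa\le b$, and take $\varepsilon=\eta$. Let $g'$ be the source of Lemma~\ref{lem:pulse} for $h'$, and let $z=E_\dagger g'$. Since $v=-E_\dagger(fu_{tt})$, the third primitive of $v$ is $-E_\dagger(fI)$. Pairing it with $g'$ and using \eqref{eq:recip} and \eqref{eq:collar}, we find
\[
\Bigl|\int_0^{t_*}\langle z(t_*-s),fI(s)\rangle\,ds\Bigr|\le C\Lambda^2\eta.
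\]
For $s\le t_2$, we have $t_*-s\ge t_1$, so this part of the integral is $O(\varepsilon\Lambda)$.

For $s\ge t_2$, we replace $I(s)$ by $h$. Recall that $\|z\|_{H^1}\le C\Lambda$ and that $H^1\subset L^p$ for all finite $p$. By \eqref{eq:Y}, the error is at most
\[
C\Lambda\varepsilon_1\|f\|_{L^{1/(1-b)}}\le C\Lambda\varepsilon_1\|f\|_{L^1}^{1-b}.
\]
What remains is $\langle\int_0^{t_1}z\,ds,fh\rangle=\int fhh'+O(\varepsilon)$. Since $\Lambda^2\le\eta^{-b}$ and $\varepsilon_1\le2\Lambda\eta^{1/2}$, estimate \eqref{eq:mom2} follows.
\end{proof}

\subsection{From moments to the geometry}

\begin{theorem}\label{thm:det}
Let $\phi^\dagger$ be regular and $T\ge T_0$. There are $C,B,\vartheta_2>0$ such that, for all $\mu\in\mathcal M_0$ and $n\ge0$,
\begin{equation}\label{eq:det1}
\|\mu-\mu^\dagger\|_{L^1}\le C\bigl(B^n\|R_\mu-R_\dagger\|_{C(X)}^{\vartheta_2}+e_n(\phi^\dagger)\bigr).
\end{equation}
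If $\phi^\dagger$ is also analytic, then for some $\theta_0\in(0,1/2)$,
\begin{equation}\label{eq:det2}
\|\mu-\mu^\dagger\|_{L^1}\le C\|R_\mu-R_\dagger\|_{C(X)}^{\theta_0},\qquad\mu\in\mathcal M_0.
\end{equation}
If $\phi^\dagger$ is entire and the acquisition is surrounding, then \eqref{eq:det2} holds with any prescribed $\theta_0\in(0,1/2)$, provided that $T$ is large enough in terms of $\theta_0$ and $\phi^\dagger$.
\end{theorem}

\begin{proof}
The true medium takes one extreme admissible value where $\phi^\dagger\ge0$ and the other where $\phi^\dagger<0$. Hence $f\phi^\dagger$ does not change sign. By \eqref{eq:margin}, $\|f\|_{L^1}\le Cs+s^{-1}|\int f\phi^\dagger|$ for all $s>0$. Optimizing in $s$ gives
\begin{equation}\label{eq:cert}
\|f\|_{L^1}^2\le C\Bigl|\int_{\Omega_0}f\phi^\dagger\,dx\Bigr|.
\end{equation}

Write $\zeta=x_1+ix_2$. There is $R>1$ such that the real and imaginary parts of $(\zeta/R)^j$ belong to $\mathcal H$ for all $j\ge0$. Let $p=\sum c_{jl}\zeta^j\overline\zeta^{\,l}$ be a best approximation to $\phi^\dagger$ of degree at most $n$. It is bounded on $\Omega_0$ by $2\|\phi^\dagger\|_\infty$. Bernstein's growth inequality in each variable, followed by Cauchy's estimates, gives $\sum|c_{jl}|R^{j+l}\le CB^{2n}$ for some $B>1$. By \eqref{eq:mom1} and \eqref{eq:cert},
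\[
\|f\|_{L^1}^2\le C\bigl(B^{2n}\eta^{\vartheta_1}+e_n(\phi^\dagger)\|f\|_{L^1}\bigr),
\]
which proves \eqref{eq:det1}. If $e_n(\phi^\dagger)\le Ce^{-cn}$, we take $n$ to be the integer part of a small multiple of $\log(1/\eta)$ and obtain \eqref{eq:det2}.

If $\phi^\dagger$ is entire, its own Taylor coefficients satisfy $\sum|c_{jl}|R^{j+l}<\infty$. By \eqref{eq:mom2} and \eqref{eq:cert}, either $\|f\|_{L^1}^2\le C\eta^{1-b}$ or $\|f\|_{L^1}^{1+b}\le C\eta^{1/2-b}$. Taking $b$ small proves the last assertion.
\end{proof}

\section{Noise-uniform posterior well-posedness}\label{sec:main}

We compare posteriors by the $1$-Wasserstein distance between the laws of the inclusion,
\[
\mathcal W(\pi,\pi')=\sup_F\bigl|\E^\pi F(D_\phi)-\E^{\pi'}F(D_\phi)\bigr|.
\]
The supremum runs over all $F$ with $|F(D)-F(D')|\le|D\triangle D'|$. In particular, $|\mi-\mo|\,\mathcal W$ bounds the $L^1$ distance between the posterior mean media.

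For a regular $\phi^\dagger$ with exact data $d^\dagger=G(\phi^\dagger)$, define the noise-uniform modulus of continuity
\[
\Xi_N(r)=\sup_{\delta>0}\ \sup\bigl\{\mathcal W(\pi^d,\pi^{d'}):\ |d-d^\dagger|_N\le r,\ |d'-d^\dagger|_N\le r\bigr\}.
\]
Both posteriors use the same noise level $\delta$. The data errors are arbitrary and need not be related to $\delta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:medium} and~\ref{as:acq} hold, let $T\ge T_0$, and let $\pi_0$ be a Borel probability measure on $U$.
\begin{enumerate}
\item[(i)] For every regular $\phi^\dagger\in\operatorname{supp}\pi_0$, we have $\Xi_N(r)\to0$ as $(r,N)\to(0,\infty)$.
\item[(ii)] Suppose that $\pi_0$-almost every $\phi$ is analytic. For $\pi_0$-almost every regular $\phi^\dagger$, there is $\theta>0$ such that, for every $k\ge1$,
\begin{equation}\label{eq:main}
\Xi_N(r)\le C_k\bigl(r^\theta+N^{-k}\bigr)\qquad\text{for all }r>0\text{ and all }N.
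\end{equation}
\item[(iii)] Suppose that $\pi_0$-almost every $\phi$ is entire and that the acquisition is surrounding. For $\pi_0$-almost every regular $\phi^\dagger$ and every $\theta\in(0,1/2)$, estimate \eqref{eq:main} holds once $T$ is large enough in terms of $\theta$ and $\phi^\dagger$.
\item[(iv)] Suppose that every regular inclusion equals $D_\phi$ for some regular $\phi\in\operatorname{supp}\pi_0$. Let $\phi^\dagger$ be regular with $D^\dagger\ne\emptyset$. Then \eqref{eq:main} fails for every $\theta>1/2$ and every $k\ge1$. If $\mathcal W$ is replaced by $d_{\mathrm{Hell}}$, then $\Xi_N(r)\to1$ as $N\to\infty$, for every $r>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma=\delta/\sqrt M$, so that $\Phi=|d-G|_N^2/(2\gamma^2)$. Write $\varrho(\phi)=|D_\phi\triangle D^\dagger|$, and define
\[
P(\epsilon)=\pi_0\bigl(\|R_{\mu_\phi}-R_\dagger\|_{C(X)}\le\epsilon\bigr),\qquad
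\epsilon_\gamma^2=\inf_{\epsilon>0}\Bigl(\epsilon^2+\gamma^2\log\frac1{P(\epsilon)}\Bigr),\qquad s^2=r^2+\epsilon_\gamma^2.
\]
The function $\gamma\mapsto\epsilon_\gamma$ is bounded, nondecreasing and independent of $N$. By \eqref{eq:fwdholder} and \eqref{eq:margin},
\begin{equation}\label{eq:P}
P(\epsilon)\ge\pi_0\bigl(\|\phi-\phi^\dagger\|_\infty\le c\epsilon^8\bigr).
\end{equation}

Let $|d-d^\dagger|_N\le r$. Since $\E^de^\Phi=1/Z(d)$, Jensen's inequality gives, for all $\epsilon>0$,
\[
\E^d\Phi\le\log\frac1{Z(d)}\le\frac{(r+\epsilon)^2}{2\gamma^2}+\log\frac1{P(\epsilon)}.
\]
As $|G-d^\dagger|_N^2\le2r^2+4\gamma^2\Phi$, it follows that
\begin{equation}\label{eq:conc}
\E^d|G-d^\dagger|_N^2\le6s^2.
\end{equation}

In the definition of $\mathcal W$, we may assume that $F(D^\dagger)=0$, so that $|F(D_\phi)|\le\varrho(\phi)$. Thus $\mathcal W(\pi^d,\pi^{d'})\le\E^d\varrho+\E^{d'}\varrho$. Moreover, the segment $d_t$ stays within distance $r$ of $d^\dagger$. By \eqref{eq:score}, the Cauchy--Schwarz inequality and \eqref{eq:conc},
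\[
|\partial_t\E^{d_t}F|\le2\sqrt6\,rs\gamma^{-2}(\E^{d_t}\varrho^2)^{1/2}.
\]
Combining the two bounds gives
\begin{equation}\label{eq:two}
\mathcal W(\pi^d,\pi^{d'})\le C\min\Bigl\{1,\frac{rs}{\gamma^2}\Bigr\}\sup_{0\le t\le1}(\E^{d_t}\varrho^2)^{1/2}.
\end{equation}

\medskip\noindent\textbf{(i) Continuity.}
By \eqref{eq:smooth}, Lemma~\ref{lem:sampling} and \eqref{eq:det1}, $\varrho(\phi)$ is uniformly small when $|G(\phi)-d^\dagger|_N$ and $1/N$ are small. By \eqref{eq:P}, $\epsilon_\gamma\to0$ as $\gamma\to0$. Since $\varrho$ is bounded, \eqref{eq:conc} and Chebyshev's inequality give
\begin{equation}\label{eq:consistent}
\sup_{|d-d^\dagger|_N\le r}\E^d\varrho^2\longrightarrow0\qquad\text{as }(r,\gamma,N)\to(0,0,\infty).
\end{equation}
This controls \eqref{eq:two} for $\gamma\le r^{1/3}$. For $\gamma\ge r^{1/3}$ and $r\le1$, the right-hand side of \eqref{eq:two} is at most $Cr^{1/3}$.

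\medskip\noindent\textbf{(ii), (iii) H\"older estimates.}
Since $\mathcal W$ is bounded, we may assume that $r\le1$. Take a regular $\phi^\dagger$ that is analytic, or entire in case (iii), and satisfies the conclusion of Lemma~\ref{lem:smallball}. This excludes only a null set of regular functions. By \eqref{eq:P} with $\epsilon=\gamma$ and the boundedness of $\epsilon_\gamma$, we have $\epsilon_\gamma\le C_b\gamma^{1-b}$ for all $\gamma>0$ and $b\in(0,1)$.

Let $0<\theta_1<\theta_0$, with $\theta_0$ from \eqref{eq:det2}. Lemma~\ref{lem:sampling}, used with a sufficiently high order, gives $\varrho\le C(|G-d^\dagger|_N^{\theta_1}+N^{-k})$. Hence \eqref{eq:conc} and \eqref{eq:two} imply
\[
\mathcal W(\pi^d,\pi^{d'})\le C\min\{s^{\theta_1},\,rs^{1+\theta_1}\gamma^{-2}\}+CN^{-k}.
\]
If $\gamma\le r$, then $s\le Cr^{1-b}$, and the minimum is at most $Cr^{\theta_1-b}$. If $\gamma\ge r$, then $s\le C\gamma^{1-b}$, and the minimum is at most
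\[
Cr\gamma^{(1-b)(1+\theta_1)-2}\le Cr^{\theta_1-2b}.
\]
Thus \eqref{eq:main} holds for every $\theta\in(0,\theta_0)$. Both assertions follow from Theorem~\ref{thm:det}.

\medskip\noindent\textbf{(iv) Optimality.}
Let $\varsigma$ be a regular defining function of $D^\dagger$ that equals the signed distance near $\partial D^\dagger$. For small $\ell>0$, the function $\phi_\ell=\varsigma(\varsigma^2-\ell^2)$ is regular. It exchanges the phases in two adjacent layers of width $\ell$. Writing $\mu_\ell=\mu_{\phi_\ell}$, we have, almost everywhere,
\[
f_\ell:=\mu_\ell-\mu^\dagger=(\mi-\mo)\bigl(\mathbf 1_{\{-\ell<\varsigma<0\}}-\mathbf 1_{\{0<\varsigma<\ell\}}\bigr),\qquad \varrho(\phi_\ell)\ge c\ell.
\]
Normal coordinates have Jacobian $1+O(\ell)$ in these layers. Therefore
\begin{equation}\label{eq:dipole}
|\langle f_\ell,p\rangle|\le C\ell^{1+\alpha}\|p\|_{C^{0,\alpha}},\qquad0<\alpha<1.
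\end{equation}

Let $a\in\omega_S$, $u^\dagger=E_\dagger(\rho_a\otimes w)$ and $v=E_{\mu_\ell}(\rho_a\otimes w)-u^\dagger$. Then $v_{tt}=-E_{\mu_\ell}(f_\ell\partial_t^4u^\dagger)$. For $g\in L^2(\Omega)$, let $z$ be the wave in the medium $\mu_\ell$ with source $tg(x)$. By \eqref{eq:recip},
\[
\langle g,v(t)\rangle=\int_0^t\langle(t-t')g,v_{tt}(t')\rangle\,dt'=-\int_0^t\langle f_\ell,z(t-t')\,\partial_t^4u^\dagger(t')\rangle\,dt'.
\]
Since $H^2\subset C^{0,\alpha}$, estimates \eqref{eq:en2} and \eqref{eq:dipole} give $\|v(t)\|_{L^2}\le C\ell^{1+\alpha}$ for $t\le T$. Interpolation with \eqref{eq:smooth} yields
\[
\|R_{\mu_\ell}-R_\dagger\|_{C(X)}\le C_q\ell^q\qquad\text{for every }q\in(0,2).
\]

Now take $d=G(\phi_\ell)$, $d'=d^\dagger$ and $\delta=1$, and let $N\to\infty$, so that $\gamma\to0$. By the support hypothesis, \eqref{eq:consistent} applies at both inclusions. Hence the two laws of $D_\phi$ converge in $\mathcal W$ to the point masses at $D_{\phi_\ell}$ and $D^\dagger$. Consequently,
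\[
\liminf_{N\to\infty}\Xi_N(C_q\ell^q)\ge c\ell.
\]
If $\theta>1/2$, we choose $q$ with $q\theta>1$, and this contradicts \eqref{eq:main} as $\ell\to0$. Finally, the two posteriors concentrate on disjoint sets, so their Hellinger distance tends to one. Choosing $\ell$ with $C_q\ell^q\le r$ proves the last assertion.
\end{proof}

\begin{example}[A prior with critical exponent $1/2$]\label{ex:se}
Let $\xi$ be a centred Gaussian field with squared-exponential covariance. Let $q$ be a polynomial that is positive in $\Omega_0$ and vanishes on $\partial\Omega_0$, and let $\pi_0$ be the law of $\phi=-1+q\xi$. Its paths are entire. Its support consists of all continuous functions equal to $-1$ on $\partial\Omega_0$, so the hypothesis of part (iv) holds.

Almost every path is regular. Indeed, for $x_0\in\Omega_0$, write $\phi=\phi(x_0)c+\widetilde\phi$, where $c$ is smooth and deterministic, $c(x_0)=1$, and $\widetilde\phi$ is independent of $\phi(x_0)$. A degenerate zero in a disc where $c\ne0$ forces $-\phi(x_0)$ to be a critical value of $\widetilde\phi/c$. By Sard's theorem this has probability zero, and countably many such discs cover $\Omega_0$.

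Thus, for almost every nonempty inclusion drawn from this prior and a surrounding acquisition, the supremum of the exponents in \eqref{eq:main} over all $T\ge T_0$ is exactly $1/2$.
\end{example}

\begin{example}[Radial basis and Mat\'ern priors]
The priors used for computation in \cite{YPZW} consist, on the region of interest, of a constant plus finitely many Gaussian radial basis functions with nondegenerate Gaussian coefficients. Their paths are entire. By the same Sard argument, parts (ii) and (iii) cover almost every path that is negative on $\partial\Omega_0$. Parts (i) and (iv) apply to every prior with full support in $U$, including Mat\'ern priors of any smoothness.
\end{example}

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{as:acq} and for a sufficiently long record, the level-set posterior is stable at the exact data of a regular truth in the support of the prior, uniformly in the noise level and up to a sampling error. The modulus is of H\"older type for analytic priors and almost every regular truth. For the Gaussian prior of Example~\ref{ex:se} with surrounding sensors, the critical exponent is $1/2$.

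The estimates are centred at exact data and are not H\"older bounds between two arbitrary data vectors. We have not determined whether the endpoint $1/2$ is attained, nor the best exponent for small patches. Noise-uniform stability at irregular true inclusions is also left open.

\appendix
\section{Auxiliary estimates}

\subsection{A three-ball inequality across the interface}

We use the following case of \cite[Theorem 4.1]{CW}. Suppose that a $C^2$ hypersurface $\Sigma$ divides a bounded Lipschitz domain into two connected parts. Let $V\in H^1$ be a weak solution of $\operatorname{div}(\mathbf A\nabla V)=0$, where $\mathbf A$ is real, symmetric, uniformly elliptic, and Lipschitz on each part. For concentric balls in the domain with sufficiently small radii $r_1<r_2<r_3$,
\[
\|V\|_{L^2(B_{r_2})}\le C\|V\|_{L^2(B_{r_1})}^\beta\|V\|_{L^2(B_{r_3})}^{1-\beta}.
\]
The constants $C>0$ and $\beta\in(0,1)$ depend only on the ratios of the radii and on bounds for the ellipticity, the Lipschitz constants, the diameter of the domain, and the $C^2$ character and area of $\Sigma$.

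\begin{lemma}\label{lem:three}
There is $\beta_0\in(0,1)$, depending only on $\mi$ and $\mo$, with the following property. For each regular $\phi^\dagger$, there are $C,r_0>0$ such that every solution $V\in H^2_{\mathrm{loc}}(Q\times\R)$ of \eqref{eq:elliptic} satisfies
\[
\|V\|_{L^2(B_{3r})}\le C\|V\|_{L^2(B_r)}^{\beta_0}\|V\|_{L^2(B_{4r})}^{1-\beta_0}
\]
for concentric balls with $r\le r_0$ and $B_{4r}\Subset Q\times\R$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:elliptic} has divergence form with $\mathbf A=\operatorname{diag}(1,1,\mu^\dagger)$, and real and imaginary parts can be treated separately. Let $\Sigma=\partial D^\dagger\times\R$. Choose $r_*>0$ so small that, after any ball of radius $r_*$ centred on $\Sigma$ is dilated to the unit ball, $\Sigma$ is a graph of $C^2$ norm at most $1/10$ there. In the dilated ball, the constants in the cited theorem depend only on $\mi$ and $\mo$. For small $r$, the ball $B_{4r}$ either lies in such a ball or does not meet $\Sigma$. In the second case the coefficients are constant, and the classical three-ball inequality applies. We take the smaller of the exponents.
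\end{proof}

\subsection{Sampling of the record}

\begin{lemma}\label{lem:sampling}
Let $k\ge1$. For $F$ in a bounded subset of $C^k(X)$,
\[
\|F\|_{C(X)}\le C\bigl(|F|_N^{2k/(2k+5)}+N^{-k}\bigr),
\]
where $|F|_N$ is the norm of the restriction of $F$ to the grid, and $C$ is independent of $N$.
\end{lemma}

\begin{proof}
There is $\ell_0>0$ such that, for $\ell\le\ell_0$, every point of $X$ lies in a cube of side $\ell$ contained in $X$. Let $\ell=\max\{k/N,|F|_N^{2/(2k+5)}\}$. If $\ell>\ell_0$, the claim follows from the boundedness of $F$.

Otherwise, put $j=\lfloor\ell N/k\rfloor\ge1$. Each such cube contains a block of $(jk)^5$ grid points. The block splits into $j^5$ tensor grids, each with $k^5$ points and spacing $j/N\ge\ell/(2k)$. On one of these grids,
\[
\sum F^2\le Mj^{-5}|F|_N^2\le C\ell^{-5}|F|_N^2.
\]
Lagrange interpolation on that grid is bounded uniformly in $\ell$ and $N$, and it reproduces the Taylor polynomial of degree $k-1$. Hence $|F|\le C(\ell^{-5/2}|F|_N+\ell^k)$ on the cube, which gives the claim.
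\end{proof}

\subsection{Prior mass near a typical analytic path}

\begin{lemma}\label{lem:smallball}
If $\pi_0$-almost every $\phi$ is analytic, then for $\pi_0$-almost every $\phi^\dagger$,
\[
-\log\pi_0\bigl(\|\phi-\phi^\dagger\|_\infty\le\epsilon\bigr)=O\bigl(\log^3(1/\epsilon)\bigr),\qquad\epsilon\to0.
\]
\end{lemma}

\begin{proof}
Every analytic function belongs to one of the closed sets
\[
\mathcal K_m=\{\phi:\|\phi\|_\infty\le m,\ e_n(\phi)\le me^{-n/m}\text{ for all }n\},\qquad m\in\mathbb N.
\]
Fix $m$. Each element of $\mathcal K_m$ lies within $2^{-j-2}$ of a bounded set of polynomials of degree $O(j)$, in a space of dimension $O(j^2)$. Thus $\mathcal K_m$ is covered by $L_j\le e^{Cj^3}$ Borel sets of diameter at most $2^{-j}$. Those of prior mass less than $1/(j^2L_j)$ have total mass at most $j^{-2}$. By the Borel--Cantelli lemma, almost every $\phi^\dagger\in\mathcal K_m$ satisfies $\pi_0(\|\phi-\phi^\dagger\|_\infty\le2^{-j})\ge1/(j^2L_j)$ for all large $j$.
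\end{proof}

\end{document}
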